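\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Inf}{\mathcal I}
\newcommand{\Risk}{\mathcal R}
\newcommand{\Kop}{\mathcal K}
\newcommand{\var}{\operatorname{var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Information bounds for point processes\\ corrupted by Poisson noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beraha, Camerlenghi and Ghilotti fit point processes corrupted by Poisson noise through Palm summary statistics. We determine how much any other method can gain in their two models when the noise is heavy. Our main result bounds the Fisher information under noise of intensity $\rho_2$ by $\sum_j\|\dot\eta_j\|^2/(j!\rho_2^j)$, where the $\eta_j$ are the factorial cumulant densities, provided that the cumulant expansion can be differentiated term by term. Versions with an explicit remainder cover determinantal signals with spectrum bounded away from one, and signals that satisfy a Poincar\'e inequality. The bounds hold for every compact window $W$ and every noise level. They give exact local minimax risks for the signal intensity, when the signal is fixed, $\rho_2\to\infty$, and $W$ is a cube growing fast enough for consistency. For a sum of $m$ Mat\'ern cluster processes with a common unknown radius and distinct mean cluster sizes, the risk is an explicit multiple of $\rho_2^{2m+1}/|W|$, and an estimator based on the $A$-function attains it. For the planar Gaussian determinantal process it is an explicit multiple of $\rho_2^2/|W|$, and the $K$-function suffices. In this regime the likelihood cannot improve on these summaries even by a constant factor.
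\end{abstract}

\section{Introduction}

A map of manufacturing defects, trees or epicentres seldom records only the mechanism under study. A simple way to allow for the remaining points is to write the pattern as $\Phi=\Phi_1+\Phi_2$, with a structured signal $\Phi_1$ and independent Poisson noise $\Phi_2$ of unknown intensity $\rho_2$. Beraha, Camerlenghi and Ghilotti (2025) obtained the Palm distributions of superpositions and used them to fit two such models by minimum contrast: a Mat\'ern cluster process through the $A$-function, and a Gaussian determinantal process through the $K$-function. They also derived the Janossy density of finite shot noise Cox processes, with a view to likelihood inference. To know how much accuracy is left to gain, one needs a lower bound that holds for all estimators. This is hard to extract from the likelihood, which is a sum over the allocations and partitions of a single dependent pattern.

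We prove an information inequality that avoids the likelihood. It says that a change in the $j$th factorial cumulant density contributes to the Fisher information at most its squared norm divided by $j!\rho_2^j$. The inequality is non-asymptotic. For short-range dependent stationary signals it is proportional to the volume of the window, and its leading term as $\rho_2\to\infty$ is sharp.

We apply it in two settings. The first is a superposition of $m$ Mat\'ern cluster processes with a common radius and distinct mean cluster sizes; $m=1$ is the model of Beraha et al. The signal intensity cannot be estimated consistently unless the window volume is of larger order than $\rho_2^{2m+1}$. Beyond this threshold we find the local minimax risk with its constant, and attain it using $2m+1$ derivatives of the empirical $A$-function. The second setting is the planar Gaussian determinantal process. There the threshold is $\rho_2^2$, and the $K$-function achieves the optimal constant.

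The closest earlier results concern independent observations in heavy \emph{Gaussian} noise. In that setting the first informative moment fixes the sample complexity (Abbe et al., 2018; Bandeira et al., 2020), and moment methods reproduce the Fisher information to leading order (Balanov et al., 2026). Abraham et al.\ (2025) transfer rates to a dependent model with Gaussian noise by comparing it with an independent one. For cluster processes, the limitations of second-order summaries are discussed by Tanaka and Ogata (2014) and Baddeley et al.\ (2022), and Florakis et al.\ (2026) estimate a functional of a superposition under an identifying restriction. We know of no earlier minimax lower bound that captures the effect of the noise intensity on these spatial models.

Some of our tools are borrowed. Measuring a signed perturbation of a Poisson law by its Charlier coefficients is classical in Poisson approximation (Shorgin, 1977), and the projection of a latent score goes back to Stam (1959). The proof of Theorem~\ref{thm:poincare} adapts the construction of Stein kernels from a spectral gap by Courtade et al.\ (2019) and its iteration by Fathi (2021). Moment coordinates for mixtures are treated by Lindsay (1989).

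\section{Information in superposed point processes}

\subsection{Background and notation}

We observe $\Phi=\Phi_1+\Phi_2$ in a compact set $W\subset\R^d$ of volume $|W|>0$. The signal $\Phi_1$ is a simple point process with factorial moment densities of all orders, and $\Phi_2$ is an independent homogeneous Poisson process of intensity $\rho_2>0$. If $\Phi_1$ is stationary, $\rho_1$ is its intensity and $\rho=\rho_1+\rho_2$. We write $B_r=B(o,r)$ for the ball of radius $r$ at the origin. Unless stated otherwise, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ refer to $L^2(W^j)$.

Let $\mathcal H$ be the set of measurable functions $h:W\to[-1,0]$. Put $\Pi_h(\Phi)=\prod_{X\in\Phi\cap W}\{1+h(X)\}$ and $G(h)=E\,\Pi_h(\Phi)$. The factorial cumulant densities $\eta_j$ of $\Phi$ are the symmetric coefficients of the Taylor expansion
\begin{equation}\label{eq:cum}
\log G(h)=\sum_{j\ge1}\frac1{j!}\ip{\eta_j}{h^{\otimes j}},
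\end{equation}
which need not converge. The noise adds $\rho_2$ to $\eta_1$ and leaves the other $\eta_j$ unchanged. Knowing $\eta_1,\dots,\eta_k$ amounts to knowing the intensities of $\Phi$ and of its reduced Palm versions up to order $k-1$. We say that a stationary signal satisfies $(\mathrm B_n)$ if its factorial cumulant densities of order at most $n$ are bounded, and are integrable when one argument is held fixed. For a family of signals, these bounds are to be uniform.

Now let the law of $\Phi_1$ depend on a parameter $t$ in a compact interval, and let $\rho_2=\rho_2(t)$ be continuously differentiable. A dot denotes a derivative in $t$. A \emph{score} is a family of centred variables $s_t(\Phi)$ such that
\begin{equation}\label{eq:score}
E_vT-E_uT=\int_u^vE_t(s_tT)\dd t
\end{equation}
for all $u<v$ and all bounded statistics $T$. The Fisher information $\Inf(t)=E_ts_t^2$ is then determined for almost all $t$.

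Finally, consider a signal with parameter $\theta$ and a real target $\psi(\theta)$. Define the local minimax risk at $\theta_0$ by
\[
\Risk=\inf_T\ \sup\big\{E(T-\psi(\theta))^2:\ |\theta-\theta_0|\le\delta,\ \omega/2\le\rho_2\le\omega\big\},
\]
where the infimum is over all estimators. We write $\Risk\simeq V\omega^k/|W|$ if the following holds along every sequence of noise levels $\omega$ and cubes $W$ with $\omega\to\infty$ and $|W|/\omega^k\to\infty$: the lower and upper limits of $|W|\omega^{-k}\Risk$ both tend to $V$ as $\delta\to0$.

\subsection{An information inequality for Poisson superpositions}

The next theorem is the basis of all our lower bounds.

\begin{theorem}\label{thm:main}
Suppose that there are kernels $w_j(x;\Phi_1)$, $x\in W^j$, $j\ge1$, depending on $t$, such that for each $h\in\mathcal H$ the function $t\mapsto G_t(h)$ is an indefinite integral of
\begin{equation}\label{eq:kernels}
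\sum_{j\ge1}\frac1{j!}E_t\big\{\Pi_h(\Phi)\ip{w_j}{h^{\otimes j}}\big\}.
\end{equation}
If $J(t)=\sum_{j\ge1}E_t\|w_j\|^2/(j!\rho_2^j)$ is bounded, then a score exists and $\Inf(t)\le J(t)$. In particular, if \eqref{eq:cum} converges on $\mathcal H$ and its sum is the indefinite integral of the termwise derivative, then
\begin{equation}\label{eq:main}
\Inf(t)\le\sum_{j\ge1}\frac{\|\dot\eta_j\|^2}{j!\,\rho_2^j},
\end{equation}
provided that the right-hand side is bounded in $t$.
\end{theorem}

The proof is in the Appendix. The idea is that, to first order, a change in the signal can be imitated by reweighting the noise while the signal is left alone. Imitating a change in $\eta_j$ takes a function of $j$ noise points, and this is where the factor $\rho_2^{-j}$ comes from. It matters that \eqref{eq:main} involves cumulants. Under short-range dependence their squared norms are of order $|W|$, whereas those of product densities grow like higher powers of $|W|$.

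\begin{corollary}\label{cor:vt}
In Theorem~\ref{thm:main}, suppose that $J\le J_*$ on $[-\delta,\delta]$. Then every estimator $T$ satisfies
\[
\sup_{|t|\le\delta}E_t(T-t)^2\ge(J_*+\pi^2/\delta^2)^{-1}.
\]
The total variation distance between the laws of $\Phi$ at $u,v\in[-\delta,\delta]$ is at most $|v-u|J_*^{1/2}/2$.
\end{corollary}

For repulsive signals the series in \eqref{eq:main} may diverge. The random kernels allowed in Theorem~\ref{thm:main} then let us stop after finitely many terms, as in the following result.

\begin{theorem}\label{thm:poincare}
Suppose that the uncorrupted signal on $W$ has a score with bounded information $\Inf_1(t)$, and that each moment of $\Phi_1(W)$ is bounded in $t$. Suppose also that, for all $t$ and all bounded $F$,
\begin{equation}\label{eq:poincare}
\var_tF(\Phi_1)\le c\,E_t\int_W\{F(\Phi_1+\delta_x)-F(\Phi_1)\}^2\dd x .
\end{equation}
Then the $\dot\eta_j$ exist in $L^2(W^j)$ as weak derivatives, and for every $k\ge1$
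\[
\Inf(t)\le\sum_{j=1}^k\frac{\|\dot\eta_j\|^2}{j!\,\rho_2^j}+(k+1)!\Big(\frac c{\rho_2}\Big)^{k+1}\Inf_1(t).
\]
\end{theorem}

For example, consider a Gibbs process on $W$ with activity $z$ and pair potential $\phi\ge0$. If $\epsilon=z\int(1-e^{-\phi})<1$, then \eqref{eq:poincare} holds with $c=z/(1-\epsilon)$, whatever the window (Kondratiev and Lytvynov, 2005; Boudou et al., 2006, Section~7). This includes Strauss and hard-core signals of low activity.

The first non-vanishing term of these bounds cannot be reduced. Say that a function on $W^k$ has \emph{range} $r$ if it vanishes whenever two of its arguments are more than $r$ apart.

\begin{proposition}\label{prop:converse}
Let $k\ge2$ and $\rho_2\ge1$. Suppose that the signal satisfies $(\mathrm B_{2k})$ and that $\Phi$ has a score with bounded information. Suppose that $\eta_1,\dots,\eta_{k-1}$ do not depend on $t$, and that $\eta_k$ is continuously differentiable in the supremum norm. If $f$ is symmetric, has range $r$ and satisfies $|f|\le1$, then for almost all $t$
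\[
\Inf(t)\ge\frac{\ip f{\dot\eta_k}^2}{k!\rho_2^k\|f\|^2+c\rho_2^{k-1}|W|},
\]
where $c$ depends only on $d$, $k$, $r$ and the bounds in $(\mathrm B_{2k})$.
\end{proposition}

Taking $f$ proportional to a truncation of $\dot\eta_k$ recovers the term $\|\dot\eta_k\|^2/(k!\rho_2^k)$, up to the truncation error. Theorem~\ref{thm:poincare}, Proposition~\ref{prop:converse} and the results below are proved in the Supplementary Material.

\section{Inference for corrupted shot noise Cox processes}

\subsection{Lower bounds for a general kernel}

Let $\kappa$ be a square integrable probability density on $\R^d$. Let $\Phi_1$ be the Cox process with random intensity $\sum_i\gamma_i\kappa(\cdot-c_i)$, where the pairs $(c_i,\gamma_i)$ form a Poisson process with intensity $\mathrm dc\,\nu(\mathrm d\gamma)$ (M{\o}ller, 2003). Put
\[
b_j=\int\gamma^j\nu(\mathrm d\gamma),\qquad g(u)=\int\kappa(x)\kappa(x+u)\dd x,\qquad a_j=\int g(u)^j\dd u .
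\]
Thus $b_1=\rho_1$ and $a_j\le g(o)^{j-1}$.

\begin{proposition}\label{prop:sncp}
Let $\kappa$ be fixed. Suppose that each $b_j$ is continuously differentiable in $t$, with $b_j+|\dot b_j|\le c^j$ for some constant $c$. Then Theorem~\ref{thm:main} applies, with
\[
J(t)\le|W|\bigg(\frac{\dot\rho^2}{\rho_2}+\sum_{j\ge2}\frac{a_j\dot b_j^2}{j!\,\rho_2^j}\bigg).
\]
\end{proposition}

The noise intensity is unknown, so it can be varied to keep $\rho$ constant, and the first term then disappears. As an illustration, take two boundedly supported measures $\nu$ and $\nu'$ with finite first moments and equal moments of orders $2,\dots,k-1$. Give the two models the same total intensity, with noise intensities at least $\omega$. Linear interpolation and Corollary~\ref{cor:vt} bound the squared total variation distance between them by
\[
\frac{|W|}4\sum_{j\ge k}\frac{a_j(b_j-b_j')^2}{j!\,\omega^j}.
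\]
Hence no test separates them when $\omega\to\infty$ and $|W|=o(\omega^k)$, however different their signal intensities are.

\subsection{Optimality of the $A$-function for Mat\'ern cluster processes}

Now let $\kappa$ be uniform on $B_R$ and let $\nu=\sum_{i=1}^m\lambda_i\delta_{\mu_i}$, with $\lambda_i>0$ and distinct $\mu_i>0$. The signal is a superposition of $m$ Mat\'ern cluster processes. Its parameter $\theta=(\lambda_1,\dots,\lambda_m,\mu_1,\dots,\mu_m,R)$ is unknown. Put $k=2m+1$. We show in Section~\ref{sec:lower} that $(b_2,\dots,b_k,R)$ are local coordinates for $\theta$, and partial derivatives below refer to them. The $A$-function is $A(s,r)=E\,s^{\Phi^!_o(B_r)}$, where $\Phi^!_o$ is the reduced Palm version of $\Phi$.

\begin{theorem}\label{thm:matern}
For every continuously differentiable target $\psi(\theta)$,
\begin{equation}\label{eq:matern}
\Risk\simeq\frac{k!}{a_k}\Big(\frac{\partial\psi}{\partial b_k}\Big)^2\frac{\omega^k}{|W|},
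\end{equation}
with the constant evaluated at $\theta_0$. In particular, for the signal intensity $\psi=\rho_1$,
\[
\Risk\simeq\frac{(2m+1)!}{a_{2m+1}\prod_{i=1}^m\mu_i^4}\;\frac{\omega^{2m+1}}{|W|}.
\]
The risk \eqref{eq:matern} is attained by an estimator, tuned to the given neighbourhood, that uses only the number of points and $k$ derivatives at $s=1$ of the empirical $\log A(s,r)$, taken at two radii. If $\partial\psi/\partial b_k\ne0$ and $|W|=O(\omega^k)$ as $\omega\to\infty$, then $\Risk$ stays bounded away from zero for each $\delta>0$.
\end{theorem}

The constant for $\rho_1$ does not depend on the parent intensities. Each mean cluster size is subject to the same exponent, since
\[
\frac{\partial\mu_i}{\partial b_k}=\Big\{\lambda_i\mu_i^2\prod_{l\ne i}(\mu_i-\mu_l)^2\Big\}^{-1}.
\]
The lower bound holds even if $R$ is known, and for every square integrable kernel, including the Thomas kernel. The matching upper bound uses the Mat\'ern shape, for which counts in balls of radius $R$ form a matched filter.

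For $m=1$ and $d=2$ everything is explicit. The least favourable curve keeps $R$, $\lambda\mu^2$ and $\rho$ fixed. With $t=\log\mu$, at every noise level and in every window,
\begin{equation}\label{eq:explicit}
\Inf(t)\le\Big(1-\frac{29}{4\pi^2}\Big)\frac{\lambda^2\mu^6\,|W|}{6(\pi R^2)^2\rho_2^3}\,\exp\Big(\frac{\mu^2}{\pi R^2\rho_2}\Big).
\end{equation}
The cubic law therefore takes hold once the expected number of noise points in a cluster disc exceeds $\mu^2$.

The $K$-function depends only on $\eta_1$ and $\eta_2$, so it is constant along this curve. It cannot identify $\mu$ or $\rho_2$ at any noise level. This offers an explanation for the bias of the $K$-function fits in Table~1 of Beraha et al.\ (2025), which persists in their larger window.

\section{Inference for corrupted determinantal processes}

Let $\Phi_1$ be the stationary determinantal point process with kernel $C_t(x-y)$; see Lavancier et al.\ (2015). We take $C_t$ real, even and continuous, with Fourier transform in $[0,q]$ for some $q<1$, so that $\rho_1=C_t(o)$. In this section $\|\cdot\|_2$ is the norm of $L^2(\R^d)$.

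\begin{proposition}\label{prop:dpp}
Suppose that $\rho_1$ is continuously differentiable in $t$, and that $t\mapsto C_t$ is continuously differentiable in $L^2(\R^d)$. Then Theorem~\ref{thm:main} applies, with
\[
J(t)\le|W|\bigg\{\frac{\dot\rho^2}{\rho_2}+\frac{2\|C\dot C\|_2^2}{\rho_2^2}+\frac{6\rho_1^2\|C\|_2^2\|\dot C\|_2^2}{(1-q)^2\rho_2^3}\bigg\}.
\]
\end{proposition}

The second example of Beraha et al.\ (2025, Section~S5.2) has $d=2$ and $C(u)=\rho_1\exp(-|u|^2/\alpha^2)$, with $\theta=(\rho_1,\alpha)$ unknown.

\begin{theorem}\label{thm:dpp}
In this model, suppose that $\pi\rho_1\alpha^2<1$ at $\theta_0$, and let $\psi=\rho_1$. Then
\[
\Risk\simeq\frac4{\pi\rho_1^2\alpha^2}\;\frac{\omega^2}{|W|}.
\]
Estimators based on the empirical intensity and two weighted integrals of the border-corrected empirical $K$-function come arbitrarily close to this constant. If $|W|=O(\omega^2)$ as $\omega\to\infty$, then $\Risk$ stays bounded away from zero for each $\delta>0$.
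\end{theorem}

Here second-order information is enough, because $\eta_2(x,x)=-\rho_1^2$ ties the strength of the repulsion to the signal intensity.

\section{Discussion}

Under heavy noise, the summaries chosen by Beraha et al.\ (2025) for their two examples lose nothing against the likelihood in local minimax risk. This conclusion has limits. Our estimators are tuned to a neighbourhood of $\theta_0$, and we make no efficiency claim for an unweighted contrast over a range of arguments. The Mat\'ern simulation of Beraha et al.\ has $\mu^2/(\pi R^2\rho_2)\approx159$, which is a light-noise setting where \eqref{eq:explicit} is uninformative. The likelihood may well do better there.

The bounds also bear on expectation-maximization, which Beraha et al.\ suggest for shot noise Cox processes. Along the curve in \eqref{eq:explicit}, the parents in $W$ alone carry information $4\lambda|W|$. If the complete data include the parents, the fraction of missing information in this direction is therefore $1-O(\rho_2^{-3})$. This fraction governs the local convergence rate of the algorithm (Dempster et al., 1977), so slow convergence should be expected under heavy noise.

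\section*{Appendix}
\subsection*{Proof of Theorem~\ref{thm:main}}

For a finite counting measure $\varphi$ on $W$, a number $\tau\ge0$ and a function $f$ on $W^j$, define
\begin{equation}\label{eq:U}
U_j(f;\varphi,\tau)=\sum_{Q\subset\{1,\dots,j\}}(-\tau)^{j-|Q|}\int f(x)\,\varphi^{(|Q|)}(\mathrm dx_Q)\dd x_{Q^c},
\end{equation}
where $\varphi^{(i)}$ is the $i$th factorial power. The variables $U_j(f)=U_j(f;\Phi_2,\rho_2)$ are the multiple Wiener--It\^o integrals of the noise. For $j\ge1$ they are centred, orthogonal for different $j$, and satisfy
\begin{equation}\label{eq:iso}
E\,U_j(f)^2=j!\rho_2^j\|\tilde f\|^2\le j!\rho_2^j\|f\|^2,
\end{equation}
where $\tilde f$ is the symmetrization of $f$ (Last and Penrose, 2017, Chapter~12).

The variable $\Pi_h(\Phi_2)\exp(-\rho_2\int h)$ is the likelihood ratio of the Poisson process with intensity $\rho_2(1+h)$. Taking the expectation of \eqref{eq:U} under that process gives
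\begin{equation}\label{eq:tilt}
E\{U_j(f)\Pi_h(\Phi_2)\}=\rho_2^j\ip f{h^{\otimes j}}\,E\,\Pi_h(\Phi_2).
\end{equation}
Now set
\[
S_t=\sum_{j\ge1}\frac{U_j\{w_j(\cdot\,;\Phi_1)\}}{j!\,\rho_2^j}.
\]
Conditioning on $\Phi_1$ and using \eqref{eq:iso}, we see that the series converges in $L^2$, with $E_tS_t=0$ and $E_tS_t^2\le J(t)$. Since $\Pi_h(\Phi)=\Pi_h(\Phi_1)\Pi_h(\Phi_2)$, independence and \eqref{eq:tilt} show that $E_t\{S_t\Pi_h(\Phi)\}$ equals \eqref{eq:kernels}. Thus $s_t=E_t(S_t\mid\Phi)$ satisfies \eqref{eq:score} for $T=\Pi_h$.

Consider the bounded statistics $T$ for which $t\mapsto E_t(s_tT)$ is measurable and \eqref{eq:score} holds. They form a vector space, which is closed under bounded monotone limits because $J$ is bounded. The functions $\Pi_h$ include the constant $1$, are closed under multiplication, and generate the $\sigma$-algebra of counting measures on $W$. By the monotone class theorem, \eqref{eq:score} holds for every bounded $T$. Jensen's inequality gives $\Inf(t)\le E_tS_t^2\le J(t)$. For \eqref{eq:main}, take $w_j=\dot\eta_j$. \qed

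\subsection*{Proof of Corollary~\ref{cor:vt}}

We follow the usual proof of the van Trees inequality (Gill and Levit, 1995). We may truncate $T$ to $[-\delta,\delta]$. Let $p(t)=\delta^{-1}\cos^2\{\pi t/(2\delta)\}$, so that $\int\dot p^2/p=\pi^2/\delta^2$. By \eqref{eq:score} and integration by parts,
\[
\int E_t\{(T-t)(s_t+\dot p/p)\}\,p\dd t=1 .
\]
The Cauchy--Schwarz inequality gives the first claim. For the second, note that $|E_t(s_tT)|=|E_t\{s_t(T-1/2)\}|\le J_*^{1/2}/2$ when $0\le T\le1$. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abbe, E., Pereira, J. M. and Singer, A. (2018). Estimation in the group action channel. \emph{Proc. IEEE Int. Symp. Inform. Theory}.
\item Abraham, K., Balanov, A., Bendory, T. and Esteve-Yag\"ue, C. (2025). Sample complexity analysis of multi-target detection via Markovian and hard-core multi-reference alignment. arXiv:2510.17775.
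\item Baddeley, A., Davies, T. M., Hazelton, M. L., Rakshit, S. and Turner, R. (2022). Fundamental problems in fitting spatial cluster process models. \emph{Spatial Statist.} 52, 100709.
\item Balanov, A., Bendory, T. and Edidin, D. (2026). The generalized method of moments is (almost) statistically efficient in low-SNR Gaussian latent-variable models. arXiv:2605.30095.
\item Bandeira, A. S., Niles-Weed, J. and Rigollet, P. (2020). Optimal rates of estimation for multi-reference alignment. \emph{Math. Stat. Learn.} 2.
\item Beraha, M., Camerlenghi, F. and Ghilotti, L. (2025). Palm distributions of superposed point processes for statistical inference. arXiv:2508.20924.
\item Boudou, A.-S., Caputo, P., Dai Pra, P. and Posta, G. (2006). Spectral gap estimates for interacting particle systems via a Bochner-type identity. \emph{J. Funct. Anal.} 232.
\item Courtade, T. A., Fathi, M. and Pananjady, A. (2019). Existence of Stein kernels under a spectral gap, and discrepancy bounds. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 55.
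\item Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. \emph{J. R. Statist. Soc.} B 39.
\item Fathi, M. (2021). Higher-order Stein kernels for Gaussian approximation. \emph{Studia Math.} 256.
\item Florakis, K., Letort, V., Fay, G. and Trevezas, S. (2026). Estimating the total parent intensity of a superposition of Neyman--Scott cluster processes from the pair correlation function at the origin. arXiv:2612.13792.
\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.
\item Kondratiev, Y. and Lytvynov, E. (2005). Glauber dynamics of continuous particle systems. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 41.
\item Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.
\item Lavancier, F., M{\o}ller, J. and Rubak, E. (2015). Determinantal point process models and statistical inference. \emph{J. R. Statist. Soc.} B 77.
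\item Lindsay, B. G. (1989). Moment matrices: applications in mixtures. \emph{Ann. Statist.} 17.
\item M{\o}ller, J. (2003). Shot noise Cox processes. \emph{Adv. Appl. Probab.} 35.
\item Shorgin, S. Ya. (1977). Approximation of a generalized binomial distribution. \emph{Theory Probab. Appl.} 22.
\item Simon, B. (2005). \emph{Trace Ideals and Their Applications}, 2nd ed. American Mathematical Society.
\item Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Inform. Control} 2.
\item Tanaka, U. and Ogata, Y. (2014). Identification and estimation of superposed Neyman--Scott spatial cluster processes. \emph{Ann. Inst. Statist. Math.} 66.
\end{list}}

\clearpage
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\Large Supplementary Material\end{center}

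Section~\ref{sec:general} proves the remaining general results. Sections~\ref{sec:sncp} and~\ref{sec:det} treat the two applications. For a random variable $Y$ we write $\|Y\|_{L^2}=(EY^2)^{1/2}$.

\section{General results for corrupted point processes}\label{sec:general}

\subsection{Proof of Theorem~\ref{thm:poincare}}

Fix $t$. Write $G_1(h)=E\,\Pi_h(\Phi_1)$ and $D_xF=F(\Phi_1+\delta_x)-F(\Phi_1)$. Let $w$ be a centred square integrable function of $\Phi_1$. By \eqref{eq:poincare},
\[
|E(wF)|\le c^{1/2}\|w\|_{L^2}(E\|DF\|^2)^{1/2}
\]
for $F$ in the span of the $\Pi_h$. The Riesz representation theorem therefore gives a linear operator $\mathsf R$, of norm at most $c^{1/2}$, such that $E(wF)=E\ip{\mathsf Rw}{DF}$. It extends with the same norm to centred $w$ with values in $L^2(W^j)$.

Let $\sigma_t$ be the score of the uncorrupted signal. Define recursively
\[
u_1=\mathsf R\sigma_t,\qquad m_j=Eu_j,\qquad u_{j+1}=\mathsf R(u_j-m_j).
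\]
Then $E\|u_j\|^2\le c^j\Inf_1(t)$. Since $D_x\Pi_h=h(x)\Pi_h$, induction on $k$ yields
\begin{equation}\label{eq:iter}
E\{\sigma_t\Pi_h(\Phi_1)\}=G_1(h)\sum_{j=1}^k\ip{m_j}{h^{\otimes j}}+E\{\Pi_h(\Phi_1)\ip{u_{k+1}}{h^{\otimes(k+1)}}\}.
\end{equation}
The left-hand side is $\dot G_1(h)$.

Replace $h$ by $\varepsilon h$, divide by $G_1(\varepsilon h)$, and integrate in $t$. The last term contributes $O(\varepsilon^{k+1})$, because $G_1(\varepsilon h)\ge1-\varepsilon E\Phi_1(W)$. Comparing powers of $\varepsilon$ with \eqref{eq:cum} shows that $j!\tilde m_j$ is the weak derivative of the $j$th factorial cumulant density of the signal. Finally, $G(h)=G_1(h)\exp(\rho_2\int h)$. Hence \eqref{eq:iter} gives \eqref{eq:kernels} with $w_j=\dot\eta_j$ for $j\le k$, $w_{k+1}=(k+1)!\,u_{k+1}$, and all later kernels zero. Theorem~\ref{thm:main} completes the proof. \qed

\subsection{A variance bound and the proof of Proposition~\ref{prop:converse}}

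\begin{lemma}\label{lem:var}
Let $j\ge1$ and $\rho_2\ge1$, and let the signal satisfy $(\mathrm B_{2j})$. If $f$ is a bounded function of range $r$ on $W^j$, then
\[
\var U_j(f;\Phi,\rho)\le j!\rho_2^j\|f\|^2+c\rho_2^{j-1}|W|,
\]
where $c$ depends only on $d$, $j$, $r$, $\sup|f|$ and the bounds in $(\mathrm B_{2j})$.
\end{lemma}

\begin{proof}
We may take $f$ symmetric. In \eqref{eq:U}, assign each argument to the signal or to the noise. This gives
\[
U_j(f;\Phi,\rho)=\sum_{i=0}^j\binom jiU_i(f_i;\Phi_2,\rho_2),\qquad f_i(x)=U_{j-i}\{f(x,\cdot);\Phi_1,\rho_1\}.
\]
Conditioning on $\Phi_1$ and using orthogonality, the variance equals
\[
\var f_0+\sum_{i=1}^j\binom ji^2i!\rho_2^iE\|f_i\|^2 .
\]
Here $f_j=f$. For $1\le i<j$, the function $f_i$ has range $r$, and $|f_i(x)|$ is at most a constant times $\{1+\Phi_1(B(x_1,r))\}^{j-i}$. Hence $E\|f_i\|^2=O(|W|)$.

The variable $f_0$ is a linear combination of sums over tuples of signal points, with bounded kernels of range $r$. Expand the variance of each sum in factorial cumulant densities. In every resulting integral, the two tuples share a point or are linked by a cumulant density. Bound all other densities by their suprema. The finite range and the integrability of the linking density leave a single free variable in $W$. Thus $\var f_0=O(|W|)$.
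\end{proof}

To prove Proposition~\ref{prop:converse}, take $T=U_k(f;\Phi,\rho)$, which does not depend on $t$. Its mean is a sum over the partitions of $\{1,\dots,k\}$ without singletons. Each term is the integral of $f$ against the product of the cumulant densities of the blocks. Only the one-block term depends on $t$, so the mean has derivative $\ip f{\dot\eta_k}$. Since $E_tT^2$ is bounded, \eqref{eq:score} extends to $T$ by truncation. Therefore $\ip f{\dot\eta_k}^2\le\Inf(t)\var_tT$ for almost all $t$, and Lemma~\ref{lem:var} applies. \qed

\section{Results and proofs for shot noise Cox processes}\label{sec:sncp}

\subsection{Proof of Proposition~\ref{prop:sncp} and of \eqref{eq:explicit}}

The generating functional of the Poisson process of parents gives
\[
\log G(h)=\rho_2\int h+\iint\Big[\exp\Big\{\gamma\int\kappa(x-c)h(x)\dd x\Big\}-1\Big]\dd c\,\nu(\mathrm d\gamma).
\]
Thus $\eta_1=\rho$, and $\eta_j=b_j\kappa_j$ for $j\ge2$, where $\kappa_j(x)=\int\prod_{i=1}^j\kappa(x_i-c)\dd c$. Since $|\ip{\kappa_j}{h^{\otimes j}}|\le|W|$, the series \eqref{eq:cum} and its termwise derivative converge uniformly in $t$. Integrating $x_1$ over $W$ and the other variables over $\R^d$, we obtain
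\[
\|\kappa_j\|^2\le\int_W\iint\kappa(x_1-c)\kappa(x_1-c')g(c-c')^{j-1}\dd c\dd c'\dd x_1=|W|a_j .
\]
The proposition now follows from \eqref{eq:main}.

Along the curve in \eqref{eq:explicit} we have $\dot\rho=0$ and $\dot b_j=(j-2)\lambda\mu^j$. Moreover, $a_{i+3}\le a_3(\pi R^2)^{-i}$ and $6(i+1)^2/(i+3)!\le1/i!$ for integers $i\ge0$. Summing the series gives
\[
\Inf(t)\le\frac{a_3\lambda^2\mu^6|W|}{6\rho_2^3}\exp\Big(\frac{\mu^2}{\pi R^2\rho_2}\Big).
\]
Two unit discs with centres $2\cos(\phi/2)$ apart overlap in an area $\phi-\sin\phi$. Hence
\[
(\pi R^2)^2a_3=\frac2{\pi^3}\int_0^\pi(\phi-\sin\phi)^3\sin\phi\dd\phi=1-\frac{29}{4\pi^2}.\qquad\qed
\]

\subsection{Proof of Theorem~\ref{thm:matern}: the lower bound}\label{sec:lower}

Along any smooth curve of parameters, and for any fixed polynomial $p$,
\begin{equation}\label{eq:poly}
\frac{\mathrm d}{\mathrm dt}\int p\dd\nu=\sum_{i=1}^m\{\dot\lambda_ip(\mu_i)+\lambda_i\dot\mu_ip'(\mu_i)\}.
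\end{equation}
By Hermite interpolation, the span of $\gamma^2,\dots,\gamma^{2m+1}$ contains a polynomial with arbitrary values and derivatives at the $\mu_i$. So $\dot b_2=\dots=\dot b_k=0$ forces every $\dot\lambda_i$ and $\dot\mu_i$ to vanish. By the inverse function theorem, $(b_2,\dots,b_k,R)$ are local coordinates.

Move in the direction of $b_k$ at unit speed, with the other coordinates fixed. For $p(\gamma)=\gamma\prod_i(\gamma-\mu_i)^2$, equation \eqref{eq:poly} reads $1+\dot b_1\prod_i\mu_i^2=0$. Hence $\partial\rho_1/\partial b_k=-\prod_i\mu_i^{-2}$. The choice $p(\gamma)=\gamma^2(\gamma-\mu_i)\prod_{l\ne i}(\gamma-\mu_l)^2$ gives the stated formula for $\partial\mu_i/\partial b_k$.

If $\partial\psi/\partial b_k=0$ at $\theta_0$, the lower bound is trivial. Otherwise parametrize this coordinate curve by $t=\psi(\theta)-\psi(\theta_0)$, for $|t|\le\delta'$, and set
\[
\rho_2(t)=\omega-1-\{\rho_1(t)-\rho_1(0)\}.
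\]
For small $\delta'$ and large $\omega$, the curve lies in the set that defines $\Risk$, and $\omega-2\le\rho_2(t)\le\omega$. Along it, $\dot\rho=\dot b_2=\dots=\dot b_{k-1}=0$. Proposition~\ref{prop:sncp} and Corollary~\ref{cor:vt} give
\[
\Risk^{-1}\le\frac{|W|}{\omega^k}\Big\{\frac{a_k}{k!}\sup_{|t|\le\delta'}\dot b_k^2+O(\omega^{-1})\Big\}+\frac{\pi^2}{\delta'^2}.
\]
If $|W|=O(\omega^k)$, the right-hand side is bounded. If $|W|/\omega^k\to\infty$, the last term is negligible. Since $\dot b_k(0)=(\partial\psi/\partial b_k)^{-1}$, letting $\delta'\to0$ proves the lower bound in \eqref{eq:matern}. \qed

\subsection{Proof of Theorem~\ref{thm:matern}: the upper bound}

Let $R_0$ be the radius at $\theta_0$. All order symbols below are uniform over $|\theta-\theta_0|\le\delta$ and $\omega/2\le\rho_2\le\omega$, for a fixed small $\delta$. The signals satisfy $(\mathrm B_n)$ for every $n$, because $\eta_j=b_j\kappa_j$ and $\kappa$ is bounded.

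\emph{Step 1: the theoretical summaries.} Put
\[
p(c)=|B(c,R)\cap B_r|/|B_R|,\qquad v_j(r,R)=\int p(c)^j\dd c .
\]
By Theorems~1 and~3 of Beraha et al.\ (2025), $\Phi^!_o$ is distributed as $\Phi$ plus at most one independent extra cluster. With probability $\lambda_i\mu_i/\rho$ there is such a cluster with mean size $\mu_i$, and its centre is uniform on $B_R$. Consequently
\begin{equation}\label{eq:A}
e^{-\rho|B_r|z}A(1+z,r)=\exp\bigg(\sum_{j\ge2}\frac{z^j}{j!}b_jv_j\bigg)\bigg\{1+\frac1\rho\sum_{j\ge1}\frac{z^j}{j!}b_{j+1}\int\kappa\,p^j\bigg\}.
\end{equation}
For $j\ge2$, let $\Gamma_j(r)$ be the $j$th derivative of $\log A(s,r)$ at $s=1$. By \eqref{eq:A},
\[
\Gamma_j(r)=b_jv_j(r,R)+\rho^{-1}H_j(\theta,\rho^{-1}),
\]
where $H_j$ is a polynomial in its second argument. The coefficients of $H_j$, and $v_j$ itself, are continuously differentiable in $\theta$. This follows by dominated convergence, since $p(c)$ is locally Lipschitz in $R$, and is continuously differentiable at any given $R$ for almost all $c$.

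We have $v_2(r,R)=r^d\phi(R/r)$. Here $\phi(y)=E|B_1\cap(B_1+yZ)|$, and $Z$ is the difference of two independent uniform points of $B_1$. The derivative $\phi'$ is continuous, bounded and negative. So $y\phi'(y)/\phi(y)$ is non-zero at $y=1$ and tends to zero as $y\to0$. Fix $r_1>R_0$ such that its values at $R_0/r_1$ and at $1$ differ, and define
\[
\xi_1=b_2v_2(r_1,R),\qquad \xi_j=b_jv_j(R_0,R)\quad(2\le j\le k).
\]
By the choice of $r_1$, the map $(b_2,R)\mapsto(\xi_1,\xi_2)$ has a non-singular Jacobian at $\theta_0$. Hence $\xi$ is a continuously differentiable coordinate system near $\theta_0$. Changing $\xi_k$ alone changes $b_k$ alone. At $\theta_0$ and $r=R_0$ we have $p=|B_{R_0}|g$, so that
\begin{equation}\label{eq:chain}
\frac{\partial\psi}{\partial\xi_k}=\frac1{|B_{R_0}|^ka_k}\,\frac{\partial\psi}{\partial b_k}.
\end{equation}
The vector $\Gamma=(\Gamma_2(r_1),\Gamma_2(R_0),\dots,\Gamma_k(R_0))$ has the form $\xi+\rho^{-1}H(\xi,\rho^{-1})$, with $H$ continuously differentiable.

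\emph{Step 2: the empirical summaries.} Let $W^\circ$ be the cube $W$ eroded by $r_1$, so that $|W^\circ|/|W|\to1$. For $r\in\{R_0,r_1\}$, the border-corrected estimator of $A$ is
\[
\hat A(s,r)=\frac1{\Phi(W^\circ)}\sum_{x\in\Phi\cap W^\circ}s^{\Phi(B(x,r))-1}.
\]
Define $\hat\Gamma_j(r)$ and $\hat\Gamma$ from $\hat A$ as above, and set them to zero if $\Phi(W^\circ)=0$. For the analysis, define $M_0,M_1,\dots$ by
\[
\sum_{j\ge0}\frac{z^j}{j!}M_j=\frac{e^{-\rho|B_r|z}}{\rho|W^\circ|}\sum_{x\in\Phi\cap W^\circ}(1+z)^{\Phi(B(x,r))-1}.
\]
By Campbell's formula, the $EM_j$ are the derivatives of \eqref{eq:A} at $z=0$. They are uniformly bounded, and $EM_0=1$.

The factor $e^{-\rho|B_r|z}$ affects only the first derivative of the logarithm. Thus, for $j\ge2$, $\hat\Gamma_j(r)$ equals $M_j/M_0$ plus a fixed polynomial in $M_1/M_0,\dots,M_{j-1}/M_0$. The same function of the $EM_i$ equals $\Gamma_j(r)$.

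Let $f^+(x_0,\dots,x_j)=1_{W^\circ}(x_0)\prod_{i=1}^j1(|x_i-x_0|\le r)$ and $f=\int f^+\dd x_0$. In the definition \eqref{eq:U} of $U_{j+1}(f^+;\Phi,\rho)$, separate the sets $Q$ that contain the index $0$ from those that do not. This gives
\[
|W^\circ|M_j=U_j(f;\Phi,\rho)+\rho^{-1}U_{j+1}(f^+;\Phi,\rho).
\]
We have $\|f^+\|^2=O(|W|)$ and $\|f\|^2\le|W^\circ|\,n_j(r)$, where $n_j(r)=\int|B_r\cap(B_r+u)|^j\dd u$. By Lemma~\ref{lem:var}, $\var M_0=O\{1/(\omega|W|)\}$, and for $j\ge1$
\[
(\var M_j)^{1/2}\le\{j!\,n_j(r)\,\omega^j/|W^\circ|\}^{1/2}+O\{(\omega^{j-1}/|W|)^{1/2}\}.
\]

Fix $0<\varepsilon\le1/2$ and $j\ge2$. Consider the event that $|M_i-EM_i|\le\varepsilon$ for all $i<j$. By Chebyshev's inequality, its complement has probability $O(\varepsilon^{-2}\omega^{j-1}/|W|)$. On the event itself,
\[
|\hat\Gamma_j-\Gamma_j|\le(1-\varepsilon)^{-1}|M_j-EM_j|+O(1)\sum_{i<j}|M_i-EM_i| .
\]
Since $\varepsilon$ is arbitrary,
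\begin{equation}\label{eq:fluct}
\big\|\min\{|\hat\Gamma_j(r)-\Gamma_j(r)|,1\}\big\|_{L^2}\le\{1+o(1)\}\{j!\,n_j(r)\,\omega^j/|W|\}^{1/2}.
\end{equation}

\emph{Step 3: the estimator.} Let $\Xi$ be the smallest closed box in the $\xi$-coordinates that contains the image of $\{|\theta-\theta_0|\le\delta\}$. For small $\delta$ it lies in the coordinate chart and has diameter at most one. Let $P_\Xi$ be the coordinatewise projection onto $\Xi$, and put $\hat\rho=\max\{\Phi(W)/|W|,\omega/2\}$. Define $\hat\xi$ as the solution of
\[
\hat\xi=P_\Xi\{\hat\Gamma-\hat\rho^{-1}H(\hat\xi,\hat\rho^{-1})\}.
\]
For large $\omega$ the right-hand side is a contraction in $\hat\xi$, so the solution exists and is unique. It is the minimum contrast estimator whenever the contrast between $\hat\Gamma$ and its theoretical value can be made zero in $\Xi$.

The true $\xi$ solves the same equation with $\Gamma$ and $\rho$ in place of $\hat\Gamma$ and $\hat\rho$. Hence, for each coordinate $l$,
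\[
|\hat\xi_l-\xi_l|\le\min\{|(\hat\Gamma-\Gamma)_l|,1\}+O(\omega^{-1})|\hat\xi-\xi|+O(\omega^{-2})|\hat\rho-\rho| .
\]
Also $\|\hat\rho-\rho\|_{L^2}^2=O(\omega/|W|)$. Summing over $l$ and using \eqref{eq:fluct} gives $E|\hat\xi-\xi|^2=O(\omega^k/|W|)$. Substitute this back, and note that $n_k(R_0)=|B_{R_0}|^{2k}a_k$. We obtain
\[
E(\hat\xi_l-\xi_l)^2=O\Big(\frac{\omega^{k-1}}{|W|}\Big)\quad(l<k),\qquad
E(\hat\xi_k-\xi_k)^2\le\{1+o(1)\}\,k!\,|B_{R_0}|^{2k}a_k\frac{\omega^k}{|W|}.
\]
Regard $\psi$ as a function of $\xi$. By the mean value theorem on $\Xi$,
\[
\limsup\frac{|W|}{\omega^k}\sup E\{\psi(\hat\xi)-\psi(\xi)\}^2\le k!\,|B_{R_0}|^{2k}a_k\,\sup_\Xi\Big(\frac{\partial\psi}{\partial\xi_k}\Big)^2 .
\]
By \eqref{eq:chain}, the right-hand side tends to the constant in \eqref{eq:matern} as $\delta\to0$. \qed

\section{Results and proofs for determinantal processes}\label{sec:det}

\subsection{Proof of Proposition~\ref{prop:dpp}}

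Let $\Kop$ be the operator on $L^2(W)$ with kernel $C(x-y)$, and identify functions with multiplication operators. Then $0\le\Kop\le q$, and $G_1(h)=E\,\Pi_h(\Phi_1)=\det(I+\Kop h)$. Since $\|\Kop h\|\le q$ in operator norm, $I+\Kop h$ is invertible.

Write the determinant as $\exp(\rho_1\int h)\det_2(I+\Kop h)$. The regularized determinant $\det_2$ is differentiable in the Hilbert--Schmidt norm (Simon, 2005, Chapter~9), and its logarithmic derivative here is $-\tr\{(I+\Kop h)^{-1}\Kop h\dot\Kop h\}$. With $N=(I+\Kop h)^{-1}\Kop$, the resolvent identity gives
\begin{equation}\label{eq:ddet}
\frac{\dot G_1(h)}{G_1(h)}=\dot\rho_1\int h-\tr(\Kop h\dot\Kop h)+\tr(Nh\Kop h\dot\Kop h).
\end{equation}

We now express $G_1(h)N$ as an expectation. The operator $L=\Kop(I-\Kop)^{-1}$ has a continuous non-negative definite kernel, and Mercer's expansion gives $L(x,x)\le\rho_1/(1-q)$. For a tuple $y=(y_1,\dots,y_n)$, let $L[y]$ be the matrix with entries $L(y_i,y_l)$. The Janossy densities of $\Phi_1$ on $W$ are $\det(I-\Kop)\det L[y]$; see Lavancier et al.\ (2015).

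Put $u=1+h$. Then $I+\Kop h=(I-\Kop)(I+Lu)$ and $N=(I+Lu)^{-1}L$. Fredholm's formula for the first minor states that
\[
\det(I+Lu)\,N(z,x)=\sum_{n\ge0}\frac1{n!}\int_{W^n}\det\begin{pmatrix}L(z,x)&L(z,y)\\L(y,x)&L[y]\end{pmatrix}\prod_{i=1}^nu(y_i)\dd y .
\]
The bordered determinant equals $L^y(z,x)\det L[y]$, where
\[
L^y(z,x)=L(z,x)-L(z,y)L[y]^{-1}L(y,x).
\]
It vanishes when $L[y]$ is singular, because $L$ is a Gram kernel. The Schur complement $L^y$ is non-negative definite, with diagonal at most that of $L$. Therefore $|L^y|\le\rho_1/(1-q)$. Multiplying Fredholm's formula by $\det(I-\Kop)$ gives
\[
G_1(h)N(z,x)=E\{L^{\Phi_1}(z,x)\Pi_h(\Phi_1)\}.
\]
Together with \eqref{eq:ddet}, this proves \eqref{eq:kernels} with three non-zero kernels:
\[
w_1=\dot\rho,\qquad w_2(x,y)=-2(C\dot C)(x-y),\qquad w_3(x,y,z)=6L^{\Phi_1}(z,x)\,C(x-y)\,\dot C(y-z).
\]
They satisfy $\|w_2\|^2\le4|W|\|C\dot C\|_2^2$ and $\|w_3\|^2\le36|W|\rho_1^2(1-q)^{-2}\|C\|_2^2\|\dot C\|_2^2$. Theorem~\ref{thm:main} gives the result. \qed

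\subsection{Proof of Theorem~\ref{thm:dpp}}

Regard $\eta_2$ as a function of the difference of its arguments. Then $\eta_2(u)=-\rho_1^2e^{-s}$, where $s=2|u|^2/\alpha^2$. Along a curve with $\dot\rho_1=1$ and $\beta=\rho_1\dot\alpha/\alpha$,
\begin{equation}\label{eq:proj}
\|\dot\eta_2\|_2^2=2\pi\rho_1^2\alpha^2\int_0^\infty(1+\beta s)^2e^{-2s}\dd s=\frac{\pi\rho_1^2\alpha^2}2\{1+(1+\beta)^2\}.
\end{equation}

For the lower bound, let $t$ be the increment of $\rho_1$. Keep $\rho_1\alpha$ fixed, so that $\beta=-1$, and put $\rho_2(t)=\omega-1-t$. The Fourier transform of $C$ is at most $\pi\rho_1\alpha^2$, which stays bounded away from one for small $|t|$. Since $\dot\eta_2=-2C\dot C$, Proposition~\ref{prop:dpp} gives
\[
J(t)\le|W|\{\pi\rho_1^2\alpha^2/(4\omega^2)+O(\omega^{-3})\}.
\]
Corollary~\ref{cor:vt} now yields the lower bound and the last assertion of the theorem, as in Section~\ref{sec:lower}.

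For the upper bound, fix $r>0$ and let $W^\circ$ be the square $W$ eroded by $r$. Put $\hat\rho=\Phi(W^\circ)/|W^\circ|$. For a bounded radial function $f$ supported on $B_r$, define
\[
\hat D(f)=\frac1{|W^\circ|}\sum_{x\in\Phi\cap W^\circ}\ \sum_{y\in\Phi,\,y\ne x}f(y-x)-\hat\rho^2\int f .
\]
This is $\hat\rho^2$ times the integral of the radial profile of $f$ against $\mathrm d\{\hat K(v)-\pi v^2\}$, where $\hat K$ is the border-corrected estimator of $K$. Let $f^+(x,y)=1_{W^\circ}(x)f(y-x)$ and $f^\partial=f*1_{W^\circ}-1_{W^\circ}\int f$. Expanding about $\rho$ gives
\begin{equation}\label{eq:D}
\hat D(f)=\frac{U_2(f^+;\Phi,\rho)}{|W^\circ|}+\frac{\rho\,U_1(f^\partial;\Phi,\rho)}{|W^\circ|}-(\hat\rho-\rho)^2\int f .
\end{equation}

The cumulant densities of the signal are signed sums of cyclic products of $C$, so $(\mathrm B_4)$ holds. The first term in \eqref{eq:D} has mean $\int f\eta_2$. By Lemma~\ref{lem:var}, its variance is at most $\{2\|f\|_2^2+o(1)\}\omega^2/|W|$.

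The second term is centred. The function $f^\partial$ is bounded and vanishes outside a strip of area $O(|W|^{1/2})$. Since $\eta_2\le0$ is a negative multiple of the non-negative definite function $C^2$, we have $\var U_1(f^\partial;\Phi,\rho)\le\rho\|f^\partial\|^2$. The second term thus has variance $O(\omega^3|W|^{-3/2})$. This is $o(\omega^2/|W|)$, because $|W|/\omega^2\to\infty$.

For the third term, use $\min\{(\hat\rho-\rho)^2,1\}\le|\hat\rho-\rho|$ and $\var\hat\rho=O(\omega/|W|)$. Altogether,
\begin{equation}\label{eq:Dfluct}
\Big\|\min\Big\{\Big|\hat D(f)-\int f\eta_2\Big|,1\Big\}\Big\|_{L^2}^2\le\{2\|f\|_2^2+o(1)\}\frac{\omega^2}{|W|}.
\end{equation}

Let $f_1=1_{B_r}\,\partial\eta_2/\partial\alpha$ at $\theta_0$. Let $f_2$ be the component of $1_{B_r}\,\partial\eta_2/\partial\rho_1$ orthogonal to $f_1$. Both functions are non-zero. Put $\xi_l=\int f_l\eta_2$ for $l=1,2$. The Jacobian of $(\alpha,\rho_1)\mapsto(\xi_1,\xi_2)$ at $\theta_0$ is triangular and non-singular, and
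\[
\partial\rho_1/\partial\xi_1=0,\qquad\partial\rho_1/\partial\xi_2=\|f_2\|_2^{-2}\qquad\text{at }\theta_0 .
\]
Project $(\hat D(f_1),\hat D(f_2))$ onto the smallest box that contains the image of $\{|\theta-\theta_0|\le\delta\}$, and evaluate $\rho_1$ at the resulting point. By \eqref{eq:Dfluct} and the mean value theorem, the upper limit of the maximal risk of this estimator, multiplied by $|W|/\omega^2$, is at most $2/\|f_2\|_2^2$ plus a quantity that vanishes as $\delta\to0$. As $r\to\infty$, $\|f_2\|_2^2$ tends to the minimum of \eqref{eq:proj} over $\beta$, which is $\pi\rho_1^2\alpha^2/2$. This matches the lower bound. \qed

\end{document}
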